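# THE PRICE OF A TIGHT UNCERTAINTY BOUND IN MODEL-SET IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-set identification is considered for a plant whose output lies within $\phi$ of a signal with finite memory. The uncertainty bound of a $d$-th order model may exceed the best fit to $n$ samples by only $(2+\varepsilon)\phi$, and the smallest possible failure probability is sought. For stationary plants and $n\ge d^3$, it is $(d/n)\log(2+\min\{1/\varepsilon,n\})$ up to universal constants. Without stationarity, it is of order $\varepsilon^{-d/2}/n$ for fixed $d$, small $\varepsilon$ and large $n$. If the output does not anticipate future noise, the order $1/n$ is attained even at $\varepsilon=0$. No algorithm works for $\varepsilon<0$.

**Keywords:** system identification, modelling errors, leave-one-out estimation, minimax bounds, convex geometry

## 1. INTRODUCTION

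A model set for robust control should have a small uncertainty bound and should rarely be falsified by new data. This paper determines the trade-off between these requirements in the framework of Oishi and Kimura (2002).

Their assumption, approximate $K$-independence, says that the output is within $\phi$ of an unobserved signal whose values are independent when $K$ instants apart. They fit a $d$-th order FIR model $h^*$ to $n$ samples by minimizing the largest residual, whose minimum is $a^*$. They prove that a new residual exceeds
$$a^*+2\phi+\sum_{i=1}^d e_i$$
with probability at most $(d+1)/(n+1)$. Here $e_i$ is the largest value of $|h_i-h_i^*|$ over the models whose residuals are at most $a^*+2\phi$. These terms appear because the leave-one-out argument applies only to the unobserved signal. Each is at least $2\phi$, since the inputs are bounded by one, and can be infinite under poor excitation. We ask whether some algorithm can dispense with them, and how much confidence this must cost.

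The later theory does not settle the question. Exact results for scenario programs and interval predictors with independent samples (Campi and Garatti, 2008; Campi *et al.*, 2009) correspond to $\phi=0$. Campi *et al.* (2025) allow perturbation of the new sample, or of the data through a fixed map, which preserves independence. If the new sample is independent of the record, uniform convergence (Blumer *et al.*, 1989) removes the $e_i$ at the cost of a factor $\log n$. Methods that avoid this logarithm (Hanneke, 2016; Bousquet *et al.*, 2020) rely on independent data, and Larsen *et al.* (2026) show that the known optimal classifiers lose their optimality when examples are inserted adaptively.

We show that the answer depends on how time invariance of the plant is understood. When $\sum e_i$ is replaced by $\varepsilon\phi$, the price is polynomial in $1/\varepsilon$ under the conditions used by Oishi and Kimura, logarithmic for stationary plants, and bounded for non-anticipating plants. The lower bounds hold for all algorithms that use the same $n$ samples. The polynomial regime is related to the result of Blum *et al.* (2021) that classification with a margin needs exponentially many samples against an attacker who inserts examples knowing the test point. In our setting nothing is inserted, and the plant cannot see future inputs.

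## 2. IDENTIFICATION WITH A SMALL MARGIN

### 2.1. Identification algorithm

The inputs $u_k\in[-1,1]$ are independent and identically distributed (i.i.d.). The output $y_k$ is a function of the past inputs and of a noise independent of the inputs. Its conditional distribution given the past inputs does not depend on $k$. Put $x_k=[u_{k-1}\ \dots\ u_{k-d}]^{\rm T}$ and $D=d+1$.

We assume *approximate $K$-independence* with known $K>d$ and $\phi>0$. This means that there is a signal $\bar y_k$ with $|y_k-\bar y_k|\le\phi$, independent of the inputs at least $K$ instants away, such that the pairs $z_k=(x_k,\bar y_k)$ are i.i.d. along any set of instants at least $K$ apart. This is the form in which Oishi and Kimura use the assumption. Three classes of plants are distinguished:

- $\mathcal G$ consists of all such plants.
- $\mathcal S\subset\mathcal G$ consists of those for which $(u_k,y_k)$ is strictly stationary.
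- $\mathcal N\subset\mathcal S$ consists of the *non-anticipating* ones, for which $z_k$ is independent of $\{(x_l,y_l,\bar y_l)\}_{l\le k-K}$.

The class $\mathcal N$ contains time-invariant plants driven causally by white noise, with $\bar y_k$ obtained by truncating the memory. The class $\mathcal S$ also permits hidden modes that affect the present output slightly and carry information on later noise.

An algorithm, possibly randomized, receives $(x_{(j)},y_{(j)})=(x_{jK},y_{jK})$, $j=1,\dots,n$, with $n\ge2$, and returns $(\hat h,\hat a)$. It has *margin* $2+\varepsilon$ if always
$$\hat a\le a^*+(2+\varepsilon)\phi,\qquad a^*:=\min_h\max_{j\le n}|y_{(j)}-x_{(j)}^{\rm T}h|.$$
It *fails* if $|y_{k_0}-x_{k_0}^{\rm T}\hat h|>\hat a$. Its *risk* on a class is the supremum of the failure probability over input distributions, plants in the class and instants $k_0\ge(n+1)K$. Let $R_{\mathcal C}(n,\varepsilon)$ be the infimum of the risk on $\mathcal C$ over algorithms with margin $2+\varepsilon$. The symbols $c,C$ denote positive universal constants.

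The algorithm is as follows. Let $0\le\varepsilon\le1$ and $m=\lfloor n/2\rfloor$. Draw $s$ uniformly from $\{0,\dots,m-1\}$ and put
$$F(h)=\max_{s<j\le s+m}|y_{(j)}-x_{(j)}^{\rm T}h|,\qquad b=\min F\le a^*.$$
Let $\mathcal X$ be the span of the regressors in this window, and let
$$Q=\{h\in\mathcal X:F(h)\le b+\varepsilon\phi/2\}.$$
Return the centroid $\hat h$ of $Q$ (any point of $Q$ if $\varepsilon=0$) and $\hat a=b+(2+\varepsilon)\phi$.

**Theorem 1.** *The risk of this algorithm on $\mathcal S$ is at most*
$$\frac Dm\min\Big\{10\log\frac{1300}{\varepsilon},\ \log_2(8m+2)\Big\}.$$

For $\varepsilon>1$ one uses the algorithm with $\varepsilon=1$. The errors $y_k-\bar y_k$ may depend on the whole record and on the noise in the new sample. The random window prevents them from being aimed at one future instant, and the centroid limits their effect on the choice of model.

### 2.2. Proof of Theorem 1

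In all proofs we rescale to $\phi=1$. A point $\theta=(h,a)\in\mathbb R^D$ *violates* $z=(x,\bar y)$ if $|\bar y-x^{\rm T}h|>a$. Let $V(\theta)$ be the probability of this event for a fresh pair. For a list $S$ of pairs, $\Theta(S)$ is the polyhedron of points violating none of them. Failure implies that $\hat\theta:=(\hat h,\hat a-1)$ violates $z_{k_0}$.

The first lemma is the classical double-sample argument.

**Lemma 1.** *Let $S,S'$ be independent i.i.d. samples of size $m$, and let $B$ be a set of pairs of probability $v$. Let $N_B(\theta)$ count the members of $S'$ that lie in $B$ and are violated by $\theta$. Then*
$$\mathbb E\max_{\theta\in\Theta(S)}N_B(\theta)\le D\log_2(1+4mv)+2.$$

*Proof.* Condition on the unordered $2m$ pairs, and suppose that $t$ of them lie in $B$. Their $2t$ half-spaces give at most $(1+2t)^D$ violation patterns. A pattern with at least $j$ members lies entirely in $S'$ with probability at most $2^{-j}$. Summing the tail probabilities bounds the conditional expectation by $D\log_2(1+2t)+2$. Now use Jensen's inequality and $\mathbb Et=2mv$. □

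To remove $\log m$, we apply the leave-one-out technique to volumes. For $\lambda,\kappa>0$, let $\nu$ have density $e^{-\psi}$, where $\psi(h,a)=\lambda a+\kappa|h|^2/2$. For a nonempty list, $Z(S):=\nu(\Theta(S))$ is positive and finite.

We use two facts on log-concave distributions. Their marginals are log-concave (Prékopa, 1973). A half-space containing the centroid has probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).

**Lemma 2.** *For any list $S$ of at least two pairs,*
$$\sum_j\Big(1-\frac{Z(S)}{Z(S\setminus j)}\Big)\le2D.$$

*Proof.* Write $Z=Z(S)$. Each pair contributes two half-spaces. Suppose that deleting one half-space $\{\xi^{\rm T}\theta\le\beta\}$, $|\xi|=1$, adds mass $A$, and put $\omega=A/(Z+A)$. The remaining pairs force $a\ge0$, so the region added by deleting a pair is the disjoint union of the regions added by deleting its two half-spaces separately. It therefore suffices to prove $\sum\omega\le2D$. The half-spaces with $\omega>0$ correspond to distinct facets.

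Fix one, and let $f(t)$ be the integral of $e^{-\psi}$ over the section $\xi^{\rm T}\theta=t$ of the enlarged polyhedron. Then $f(\beta)$ is the weighted area of the facet. Log-concavity gives $f(t)f(\beta+t')\le f(\beta)f(t+t')$ for $t\le\beta$ and $t'\ge0$. Integration over $t'$ gives $f(t)\le f(\beta)/\omega$.

A density on $(-\infty,\beta]$ with mass $Z$ and this upper bound has its mean at distance at least $Z\omega/(2f(\beta))$ from $\beta$. Hence, with $\bar\theta=(\bar h,\bar a)$ the $\nu$-centroid of $\Theta(S)$,
$$\omega\le2(\beta-\xi^{\rm T}\bar\theta)f(\beta)/Z.$$
The divergence theorem for the field $(\theta-\bar\theta)e^{-\psi}$ gives
$$\sum_{\text{facets}}(\beta-\xi^{\rm T}\bar\theta)f(\beta)=DZ-\kappa\int_{\Theta(S)}|h-\bar h|^2d\nu\le DZ.$$
All terms on the left are nonnegative, so the claim follows. □

Write $N(\theta)$ for $N_B(\theta)$ when $B$ is the whole space.

**Lemma 3.** *Let $S,S'$ be as in Lemma 1, with $m\ge8D$. Then*
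$$X_\kappa:=\frac1{Z(S)}\int_{\Theta(S)}(4/3)^{N(\theta)}d\nu\quad\text{satisfies}\quad\mathbb EX_\kappa\le16^D.$$

*Proof.* Points with $V(\theta)=1$ do not contribute. For the others, put
$$G_j(\theta)=\mathbb E[1/Z(S_j)\mid\theta\in\Theta(S_j)],$$
where $S_j$ is an i.i.d. sample of size $j$. By Fubini's theorem, $\int(1-V)^jG_j\,d\nu=1$. Under the conditioning the pairs are still i.i.d., with a law not depending on $j$. Lemma 2 therefore gives $G_{j-1}\ge(1-2D/j)G_j$ for $j>2D$.

Let $l=\lceil m/2\rceil$. Since $\mathbb E(4/3)^{N(\theta)}=(1+V/3)^m\le(1-V)^{l-m}$, we obtain
$$\mathbb EX_\kappa\le\int(1-V)^lG_m\,d\nu\le\prod_{j=l+1}^m\Big(1-\frac{2D}j\Big)^{-1}\le e^{4D\log(m/l)}\le16^D.\qquad\square$$

We now prove the theorem. By stationarity, the window with shift $s$ tested at $k_0$ may be replaced by the window with shift $0$ tested at $k_0-sK$. The lists $S=(z_{jK})_{j=1}^m$ and $S'=(z_{k_0-sK})_{s=0}^{m-1}$ are independent i.i.d. samples. The failure probability is thus at most $\mathbb EN(\hat\theta)/m$, where $\hat\theta=(\hat h,b+1+\varepsilon)$ may depend on both lists. As $\hat\theta\in\Theta(S)$, Lemma 1 gives the second bound.

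For the first bound we may assume $\varepsilon>0$ and $m\ge8D$. Take $\lambda=d$ and
$$W=(Q+\mathcal X^\perp)\times[b+1+\varepsilon/2,\ b+1+\varepsilon]\subset\Theta(S).$$
For volumes in $\mathcal X$, convexity of $F$ gives
$${\rm vol}\{F\le b+t\}\le(1+2t/\varepsilon)^d\,{\rm vol}\,Q\le(4/\varepsilon)^de^{dt/2}\,{\rm vol}\,Q.$$
Also $\Theta(S)\subset\{a\ge F(h)-1\}$. The Gaussian factors on $\mathcal X^\perp$ cancel in the ratio, and so
$$\limsup_{\kappa\to0}\frac{Z(S)}{\nu(W)}\le\frac{e^{d(1-b)}(4/\varepsilon)^d(2/d)}{(\varepsilon/2)e^{-d(b+2)}}\le(4e^3/\varepsilon)^D.\tag{1}$$

The $\nu$-centroid of $W$ has last coordinate at most $b+1+\varepsilon$, and its first component tends to $\hat h$ as $\kappa\to0$. For small $\kappa$ it therefore violates every member of $S'$ violated by $\hat\theta$. Grünbaum's and Jensen's inequalities give
$$N(\hat\theta)\le\frac e{\nu(W)}\int_WN\,d\nu\le\frac e{\log(4/3)}\log\frac{X_\kappa Z(S)}{\nu(W)}.$$
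This is a change of measure of PAC-Bayesian type (McAllester, 1999). Since $X_\kappa\ge1$, Fatou's lemma and Lemma 3 give $\mathbb E\liminf\log X_\kappa\le D\log16$ along a sequence $\kappa\to0$. Together with (1), this yields $\mathbb EN(\hat\theta)\le10D\log(1300/\varepsilon)$. □

## 3. DISCUSSION

We first show that Theorem 1 is optimal, and then weaken and strengthen its assumption.

### 3.1. Optimality of the algorithm

**Theorem 2.**

*(a) If $\varepsilon<0$, then $R_{\mathcal N}(n,\varepsilon)\ge1/8$.*

*(b) If $\varepsilon\ge0$ and $n\ge d$, then $R_{\mathcal N}(n,\varepsilon)\ge d/(22n)$.*

*(c) If $\varepsilon\ge0$ and $n\ge d^3$, then*
$$c\,\frac dn\log\big(2+\min\{1/\varepsilon,n\}\big)\le R_{\mathcal S}(n,\varepsilon)\le C\,\frac dn\log\big(2+\min\{1/\varepsilon,n\}\big).$$

Below, $\eta_k$ are independent fair signs. A *switch* $\chi_k$ is a stationary symmetric Markov chain on $\{\pm1\}$, independent of everything else. If it changes slowly and $k_0$ is remote, the event
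$$\chi_K=\chi_{2K}=\dots=\chi_{nK}=-1,\qquad\chi_{k_0}=1\tag{2}$$
has probability arbitrarily close to $1/4$.

*Proof of (a) and (b).* For (a), take $\bar y_k=\eta_k$ and $y_k=(1+\chi_k)\eta_k$. On (2) we have $a^*=0$, hence $\hat a<2$, and at least one of the outputs $\pm2$ causes failure.

For (b), let $u_k=1$ with probability $1/n$ and $u_k=0$ otherwise. Let $y_k=\bar y_k=x_k^{\rm T}h^0$, and average over $h^0\in\{\pm(3+\varepsilon)\}^d$. Here $a^*=0$. Coordinate $i$ is never excited in the data with probability at least $1/4$. The new regressor is the $i$-th unit vector with probability at least $1/(en)$. Given both events, failure has probability at least $1/2$. Sum over $i$. □

Part (c) uses a construction that is needed again in Section 3.2. Small errors steer the algorithm toward a model that a rare unseen sample falsifies. The algorithm cannot resist, because the same data could come from a plant for which that model is the right one. By rescaling $h$, we may let the inputs take values in any finite set.

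Choose $g$ disjoint blocks of $r$ coordinates each. Write $h^i$ for block $i$ of $h$, and $[v]_i$ for the vector equal to $v$ on block $i$ and zero elsewhere. Let $0<\delta\le1/2$ and $\delta^2\ge3\varepsilon$. Choose $t_0,\dots,t_M\in\mathbb R^r$ with positive entries, norms in $[0.5,0.55]$ and mutual distances at least $\delta$. If $g>1$, all norms are required to equal $0.5$. Define
$$\alpha(v)=8|v|^2-2,\qquad\ell_q(v)=\alpha(v)-8|v-t_q|^2+8\delta^2=:\beta_q-w_q^{\rm T}v.$$
Then $w_q=-16t_q$ and $0\le\alpha(t_q)\le0.42$. From the separation, $|t_q+t_{q'}|^2\ge1/2$ and $|w_q|\le8.8$, we get
$$\ell_q(t_{q'})\le\alpha(t_{q'})\ \ (q\ne q'),\qquad\ell_q(-t_{q'})+2\le\alpha(t_{q'})\ \ (\text{all }q,q'),\tag{3}$$
$$\ell_q(v)>\alpha(t_q)+\varepsilon\quad\text{if }|v-t_q|\le2\varepsilon.\tag{4}$$

Let $U$ be a finite set of unit vectors with $\max_{v\in U}|v^{\rm T}v'|\ge|v'|/2$ for all $v'\in\mathbb R^r$. Call $[v]_i$, $v\in U$, a *probe*, and $[w_q]_i$, $q\ge1$, a *trap*. Suppose that $x_k$ equals each probe with probability at least $p_0$ and each trap with probability $p$.

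A *target* $J\in\{0,\dots,M\}^g$ determines $h_J=\sum_i[t_{J_i}]_i$ and $\alpha_J=\alpha(t_{J_i})$, which is the same for all $i$. At each instant the plant has a target $J$, a sign $\sigma$ and a flag $f$. The flag equals $1$ and $-1$ with probability $\rho$ each, and is $0$ otherwise. With a large constant $\Lambda$, set
$$\begin{array}{lll}
\sigma\bar y=\eta\Lambda,&\sigma y=x^{\rm T}h_J+\eta(\Lambda+\alpha_J)&\text{at a probe},\\
\sigma\bar y=f(\Lambda+\beta_q+1),&\sigma y=\sigma\bar y-1&\text{at a trap }[w_q]_i,
\end{array}$$
and $y=\bar y=0$ elsewhere. Then $|y-\bar y|\le1$.

In both applications, the flags used at different instants are independent with the stated law, given the inputs, the signs and the $\eta_k$. By symmetry, $(u,\bar y)$ is then distributed as if $\bar y_k$ were a function of $x_k$ and fresh noise. Approximate $K$-independence follows.

When all $n$ samples share $J$ and $\sigma$, define the events
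$$A=\{a^*\le\Lambda+\alpha_J\},\qquad B_i=\{|\sigma\hat h^i-t_{J_i}|>2\varepsilon\}.$$

**Lemma 4.** *Suppose the algorithm has margin $2+\varepsilon$ and risk $R$ on $\mathcal C\in\{\mathcal S,\mathcal G\}$.*

*(i) $A$ holds unless the data contain a trap $[w_{J_i}]_i$ with flag $1$.*

*(ii) On $A\setminus B_i$ with $J_i\ge1$, a new sample with regressor $[w_{J_i}]_i$, sign $-\sigma$ and flag $-1$ causes failure.*

*(iii) For a plant of this form in $\mathcal C$ whose $J_i$ and $\sigma$ are frozen at constant values, $\mathbb P(A\cap B_i)\le8R/p_0$.*

*Proof.* (i) Consider the model $\sigma h_J$. Its absolute residual is $\Lambda+\alpha_J$ at a probe. At a trap $[w_q]_i$ it is $\Lambda+\ell_q(t_{J_i})$ for flag $1$ and $\Lambda+2+\ell_q(-t_{J_i})$ for flag $-1$. In all other cases it is bounded independently of $\Lambda$. Apply (3).

(ii) By (4),
$$\sigma(y_{k_0}-x_{k_0}^{\rm T}\hat h)=\Lambda+2+\ell_{J_i}(\sigma\hat h^i)>\Lambda+\alpha_J+2+\varepsilon\ge\hat a.$$

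(iii) Modify the plant at the probes of block $i$ to
$$\sigma\bar y=x^{\rm T}h_J+\eta(\Lambda+\alpha_J+1),\qquad\sigma y=\sigma\bar y+\chi\eta.$$
Since $J_i$ is constant, the new plant is also in $\mathcal C$. On (2) its data coincide with those of the old one. On $B_i$, some $v\in U$ has $|v^{\rm T}(\sigma\hat h^i-t_{J_i})|>\varepsilon$. If $A$ also holds, this probe causes failure for one value of $\eta_{k_0}$. Hence $R\ge\frac14\cdot\frac{p_0}2\,\mathbb P(A\cap B_i)$. □

*Proof of Theorem 2(c).* The upper bound is Theorem 1. For the lower bound, put
$$M=\big\lfloor\min\{n^{1/10},\ \varepsilon^{-1/2}/35\}\big\rfloor.$$
By (b), we may assume that $M$, and hence $n$, exceeds a large universal constant.

Take $r=\min\{d,2\}$, $g=\lfloor d/r\rfloor$ and $\delta=1/(20M)$, and let $U$ be the coordinate vectors. Space the $t_q$ evenly on $[0.5,0.55]$ if $r=1$, and on the open quarter circle of radius $0.5$ if $r=2$.

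Let $u_k$ equal $0$ with probability $1-1/d$ and $1$ with probability $1/(2d)$. Spread the remaining mass evenly over $2M$ negative values that include the entries of $w_1,\dots,w_M$. Then one can take $p_0=1/(2ed)$, and
$$np\ge\frac n{16ed^2M^2}\ge\frac{n^{2/15}}{44}\ge\log M.$$
Put $L=\lceil4np\rceil$ and define $\rho$ by $(1-\rho)^L=M^{-1/2}$. It follows that $\rho\le1/8$ and $\rho p\ge(\log M)/(20n)$.

Divide time into epochs of length $2nK$ with a uniformly random offset. The $2n$ instants of an epoch in one residue class modulo $K$ form a *strand*. Each strand independently draws a fair sign $\sigma$ and, for each trap, an i.i.d. sequence of flags. Successive occurrences of that trap in the strand use successive flags. Let $J_i$ be the least $q$ for which none of the first $L$ flags of $[w_q]_i$ is $1$, and let $J_i=0$ if there is none. This plant is stationary and uses no future input.

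Let $G$ be the event that all $n$ samples lie in one strand, so that $\mathbb P(G)\ge1/2$. We have three estimates:

- $\mathbb P(J_i=0)=(1-M^{-1/2})^M\le e^{-\sqrt M}$.
- $\mathbb P(G\setminus A)\le ge^{-2np/3}$. Indeed, by Lemma 4(i), some trap $[w_{J_i}]_i$ must occur more than $L$ times in the strand. Since $J$ is independent of the inputs, each such count is binomial with mean $2np$, and Chernoff's bound applies.
- $\mathbb P(G\cap A\cap B_i\cap\{J_i\ge1\})\le16MR/p_0$. Indeed, for each of the $2M$ values of $(J_i,\sigma)$, the data on this event coincide with those of the plant frozen at that value, and Lemma 4(iii) applies.

Take $k_0=(3n+1)K$, which lies in a later epoch. Its regressor, sign and flag are independent of the events above. Lemma 4(ii) gives
$$R\ge\frac{g\rho p}2\Big(\frac12-e^{-\sqrt M}-ge^{-2np/3}-\frac{16MR}{p_0}\Big).$$
If $R\ge(d\log M)/n$, we are done. Otherwise the last term is at most $32e\,n^{-7/30}\log n$, the bracket is at least $1/4$, and $R\ge(d\log M)/(480n)$. □

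The logarithm comes from the coupon-collector effect known for badly chosen consistent hypotheses (Auer and Ortner, 2007). Lemma 4(iii) is what forces every algorithm to make the bad choice.

### 3.2. Removal of stationarity

The guarantee of Oishi and Kimura holds on all of $\mathcal G$. On this class, removing the $e_i$ is much more expensive.

**Theorem 3.**

*(a) For $0<\varepsilon\le1$, the algorithm of Section 2.1 has risk at most $C_d\,\varepsilon^{-d/2}/n$ on $\mathcal G$, where $C_d$ depends only on $d$.*

*(b) For $0<\varepsilon\le c$, we have $\liminf_{n\to\infty}nR_{\mathcal G}(n,\varepsilon)\ge(c/\varepsilon)^{d/2}$.*

*(c) With margin $d+3$, a risk of at most $41D/(n+1)$ is attainable on $\mathcal G$.*

Thus a small fixed $\varepsilon$ requires exponentially many samples in $d$. The margin in (c) never exceeds that of Oishi and Kimura, which is at least $2d+2$.

*Proof.* (a) Condition on the window, and let $S$ be its list of auxiliary pairs. Let $\bar b$ be the least value of $a$ on $\Theta(S)$, so that $|\bar b-b|\le1$. Consider the polytope
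$$T(S)=\{(h,a)\in\Theta(S):h\in\mathcal X,\ a\le\bar b+4\}.$$
Its projection on $\mathcal X$ lies in $\{F\le b+6\}$, hence in a translate of $(12/\varepsilon)Q$. The classical centroid inclusion $-(Q-\hat h)\subset d(Q-\hat h)$ gives $Q-Q\subset D(Q-\hat h)$. Put $\tau=\varepsilon/(12D)$. Adding an element of $\tau(T(S)-T(S))$ to $\hat\theta$ then keeps $h$ in $Q$ and changes $a$ by at most $\varepsilon/2$. Therefore
$$\hat\theta+\tau(T(S)-T(S))\subset T(S).\tag{5}$$

Append $z_{k_0}$ to $S$. Let $T$ be the polytope of the full list, and $T_j$ that of the list without its $j$-th pair. Call $j$ *exposed* if this pair is violated by some $\theta_j$ with $\theta_j+\tau(T_j-T_j)\subset T_j$. By (5) and exchangeability, it suffices to show that at most $C_d\tau^{-d/2}$ indices are exposed.

Discard the at most $d$ indices whose removal changes the span and the at most $D$ whose removal changes $\bar b$ (Helly's theorem). For every other $j$, the polytope $T$ is $T_j$ cut by the $j$-th constraint. By John's theorem, choose coordinates in the affine hull of $T$ so that $T$ contains the unit ball and lies in the concentric ball of radius $D$.

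For an exposed $j$, let $\xi_j^{\rm T}\theta\le\beta_j$ be the violated half-space, with $|\xi_j|=1$ and $\beta_j\ge1$. A point of $T_j$ on its boundary also satisfies the other half of the $j$-th constraint, and so lies in $T$. Since $0,\theta_j\in T_j$, we have $(1+\tau)\theta_j\in T_j$. Let $p_j\in T$ be the point where the segment from $0$ to $\theta_j$ meets the boundary. Then $(1+\tau)p_j\in T_j$, so for every other retained exposed index $i$,
$$\xi_i^{\rm T}(p_i-p_j)\ge\beta_i-\beta_i/(1+\tau)\ge\tau/2.$$

Following Dudley (1974), move $p_j$ along its normal to the point $p_j+\mu_j\xi_j$ on the sphere of radius $D+1$, where $\mu_j\ge1$. The squared distance between two such points is at least
$$4(p_i-p_j)^{\rm T}(\mu_i\xi_i-\mu_j\xi_j)\ge4\tau.$$
The sphere has dimension at most $d$, which gives the required count.

(b) Use the construction of Section 3.1 with $g=1$, $r=d$ and $\delta=\sqrt{3\varepsilon}$. By comparison of volumes, a maximal separated set has $M+1\ge(0.275/\delta)^d/11$ points. Let the input be uniform on a finite set containing all entries of probes and traps. Then $p_0=p$ does not depend on $n$.

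For large $n$, put $\rho=1/(np)$ and $k_0=(n+1)K$. Draw an independent flag $f_{k,q}$ for every instant and trap. The target, at all instants, is the least $q$ with $f_{k_0,q}=-1$, or $0$ if there is none. The sign is a fair $\sigma$ before $k_0$ and $-\sigma$ from then on. The conditional law of $y_k$ given the inputs is the same function of $x_k$ for every $k$, so the plant is in $\mathcal G$.

Given $J\ge1$ and $\sigma$, the data have the law of the frozen plant, and $\mathbb P(A)\ge(1-\rho p)^n\ge1/4$. Lemma 4 gives
$$R\ge\big(1-(1-\rho)^M\big)\,p\,\big(1/4-8R/p\big).$$
Hence $\liminf nR_{\mathcal G}(n,\varepsilon)\ge M/4$, which proves (b).

(c) Define $F$, $\mathcal X$ and $S$ with all $n$ samples. Return the mean $\hat h$ of the density proportional to $e^{-F}$ on $\mathcal X$, and $\hat a=a^*+2+D$. Take $\lambda=1$ and $W=\{a\ge F(h)+1\}$. Then $W\subset\Theta(S)$ and $\nu(W)\ge e^{-2}Z(S)$.

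As $\kappa\to0$, the centroid of $W$ tends to $(\hat h,a^*+1+\bar t)$, where $\bar t$ is the mean of the density proportional to $e^{-t}{\rm vol}\{F\le a^*+t\}$. Since this volume divided by $t^d$ is nonincreasing, comparison with the gamma distribution gives $\bar t\le D$. By Grünbaum's inequality, failure implies
$$1-Z(S\cup z_{k_0})/Z(S)\ge e^{-3}$$
for all small $\kappa$. By Lemma 2 and exchangeability, the left side has mean at most $2D/(n+1)$. Markov's inequality and Fatou's lemma finish the proof. □

### 3.3. Assumption of non-anticipation

The plant in Theorem 2(c) knows its own future noise. When this is excluded, the smallest possible margin costs no logarithm.

**Theorem 4.** *There is a deterministic algorithm with margin $2$ whose risk on $\mathcal N$ is at most $CD^3(\log D)^2/n$. Its nominal model does not depend on $\phi$.*

The algorithm adapts the recursion of Hanneke (2016). Voting is replaced by iterated Radon points (Clarkson *et al.*, 1996), and only initial segments of the record are fitted, so that the order of time is respected. Recall that any $D+2$ points in $\mathbb R^D$ can be split into two groups whose convex hulls share a point, called a Radon point. All choices are made by fixed measurable rules.

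Let $(h_t^*,a_t^*)$ be the minimax fit to the first $t$ samples, and put $\theta_t=(h_t^*,a_t^*)$. Let $\gamma=2D+3$, let $l$ be the largest integer with $\gamma^l\le n$, and put $n_i=\gamma^i\lfloor n/\gamma^l\rfloor$. Then $n_0<\gamma$ and $n/2\le n_l\le n$.

To an interval of $n_0$ indices, assign $\theta_t$ for its last index $t$. Split an interval of length $n_i$ into $\gamma$ equal pieces, and assign to it a Radon point of the points of its $D+2$ odd-numbered pieces. If $(h,a)$ is assigned to $\{1,\dots,n_l\}$, return $(h,a+2\phi)$.

*Proof.* The point of an interval $I$ is a convex combination of the $\theta_t$, $t\in I$, so the margin is $2$. Add $\phi=1$ to its last coordinate and call the result $\theta(I)$. It is determined by the data up to the end of $I$, and it violates no auxiliary pair preceding $I$. Let $c_i$ be the largest value of $n_i\,\mathbb EV(\theta(I))$ over intervals of length $n_i$. Then $c_0\le\gamma$.

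If a Radon point violates a pair, then by convexity so does a member of each group. It is thus enough to bound the probability of violation by two odd-numbered pieces. Let $I'$ and $I''$ be such pieces, with $I''$ coming $\Delta$ places later among them. At least $\Delta n_{i-1}$ auxiliary pairs lie between the two. They are independent of the data up to the end of $I'$, and $\theta(I'')$ violates none of them.

Condition on those data, and apply Lemma 1 with $B$ the set of pairs violated by $\theta(I')$ and with $S'$ independent of everything. By Jensen's inequality, a fresh pair is violated by both points with probability at most
$$\frac{D\log_2(1+4\Delta c_{i-1})+2}{\Delta n_{i-1}}.$$
Each $\Delta\le D+1$ occurs at most $D+1$ times. Summing gives
$$c_i\le CD^3\log D\cdot\log(2+Dc_{i-1}).$$
By induction, $c_i\le C'D^3(\log D)^2$ for a sufficiently large universal $C'$. Finally, $z_{k_0}$ is independent of the data, so the failure probability is at most $c_l/n_l$. □

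## 4. EXAMPLE

Consider the pendulum of Oishi and Kimura (2002), with $d=3$ and $\phi=0.001$. From $n=400$ samples they obtain $a^*=0.00556$ and the bound $0.0187$ with confidence 99%. Their margin is thus about $13$, and the $e_i$ make up about 60% of the bound. No amount of data can reduce their margin below $8$.

In stationary operation, Theorem 1 with $\varepsilon=1$ gives margin $3$, and certifies 99% confidence at $n=58{,}000$. Margin $2.1$ is certified at $n=76{,}000$, and margin $2.01$ at $n=95{,}000$. These figures evaluate the theorem and are not simulation results. The constants have not been optimized, and the original guarantee remains preferable for short records.

## 5. CONCLUSION

Under approximate $K$-independence, the smallest feasible margin is $2$. The cost of approaching it within $\varepsilon$ is polynomial in $1/\varepsilon$ in general, logarithmic for stationary plants, and bounded for non-anticipating plants.

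The dependence on $d$ is determined for stationary plants with $n\ge d^3$. The constant $C_d$ in Theorem 3 is not determined, and for $\mathcal N$ at $\varepsilon=0$ a gap remains between $d$ and $D^3(\log D)^2$. The lower bounds concern worst-case input distributions and algorithms that use every $K$-th sample. Input design or use of the intermediate samples may do better.

## REFERENCES

Auer, P., and R. Ortner (2007). A new PAC bound for intersection-closed concept classes. *Machine Learning*, **66**, 151–163.

Blum, A., S. Hanneke, J. Qian, and H. Shao (2021). Robust learning under clean-label attack. *Proceedings of the Conference on Learning Theory*. arXiv:2103.00671.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, **36**, 929–965.

Bousquet, O., S. Hanneke, S. Moran, and N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *Proceedings of the Conference on Learning Theory*.

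Campi, M. C., G. Calafiore, and S. Garatti (2009). Interval predictor models: identification and reliability. *Automatica*, **45**, 382–392.

Campi, M. C., A. Carè, L. G. Crespo, S. Garatti, and F. A. Ramponi (2025). Risk analysis and design against adversarial actions. arXiv:2505.01130.

Campi, M. C., and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, **19**, 1211–1230.

Clarkson, K. L., D. Eppstein, G. L. Miller, C. Sturtivant, and S.-H. Teng (1996). Approximating center points with iterative Radon points. *International Journal of Computational Geometry & Applications*, **6**, 357–377.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, **10**, 227–236.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, **17**(38), 1–15.

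Larsen, K. G., C. Pabbaraju, and A. Shetty (2026). Learning with monotone adversarial corruptions. arXiv:2601.02193.

Lovász, L., and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, **30**, 307–358.

McAllester, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning*, **37**, 355–363.

Oishi, Y., and H. Kimura (2002). Model-set identification based on learning-theoretic inequalities. *Proceedings of the 15th IFAC World Congress*, Barcelona, Spain.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.
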